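# Finite Convergence of Cutting Planes without Polishing: A Characterization and an Undecidability Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finitely convergent cutting-plane algorithms for mixed-integer convex programs use a polishing step, in which a convex program is solved exactly with the integer variables fixed. Luo, Dey and Mehrotra asked for which convex functions this step can be dropped. We answer the question for projection cuts, subgradient cuts and supporting hyperplanes, in exact arithmetic with zero tolerance. Without polishing, the algorithm stops for every linear objective, every polytope of linear constraints and every tie-breaking rule if and only if the constraint violation is locally positively homogeneous in the continuous variables at each feasible point. This condition is decidable for rational semialgebraic functions with a bounded feasible set. In contrast, it is undecidable whether the algorithm stops on a given instance. This holds for projection cuts and for Kelley's method with one cut per iteration, already on strictly feasible second-order cone programs of fixed dimension without integer variables. Both results are applied to two-stage distributionally robust programs.

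## 1 Introduction

We study mixed-integer convex programs

$$
\min\; c^\top x\quad\text{s.t.}\quad x\in P,\quad g(x)\le 0,\quad x=(x_Z,x_R)\in\mathbb Z^{l_1}\times\mathbb R^{l_2},\tag{MICP}
$$

where $P$ is a polytope and $g:\mathbb R^{l_1+l_2}\to\mathbb R$ is convex. Let $\mathcal C=\{x:g(x)\le0\}$. A cutting-plane method solves a mixed-integer linear master problem. If its solution $x^k$ lies outside $\mathcal C$, the method adds the cut

$$
g(x^k)+(a^k)^\top(x-x^k)\le0,\qquad a^k\in\partial g(x^k).\tag{1.1}
$$

The algorithm of Luo, Dey and Mehrotra [1] uses these cuts with $g=\operatorname{dist}(\cdot,\mathcal C)$. It also *polishes* each iterate, by solving the convex program with $x_Z=x_Z^k$ and adding a cut at its solution. Their finite convergence proof depends on this step, although their experiments did not need it. They conclude by asking which convex functions allow finite convergence without it.

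The answer is given by the following property. Put $h=\max\{g,0\}$ and $\mathcal U=\{0\}\times\mathbb R^{l_2}$.

**Definition 1.1.** The function $g$ is *conic at* a point $\bar x\in\mathcal C\cap(\mathbb Z^{l_1}\times\mathbb R^{l_2})$ if there is $\rho>0$ such that

$$
h(\bar x+tu)=t\,h(\bar x+u)\qquad\text{for all }u\in\mathcal U,\ \|u\|_\infty\le\rho,\ t\in[0,1].
$$

It is *fiberwise conic* if it is conic at every such point.

**Assumption 1.1.** Master problems, function values and subgradients are computed exactly, and feasibility is tested with zero tolerance.

### 1.1 Justification of assumptions

Assumption 1.1 is the setting in which the question is asked in [1]. With a positive tolerance the method always stops, because the iterates are then uniformly separated points of a bounded set. We do not assume differentiability.

Different choices of $g$ for the same set $\mathcal C$ give different methods.

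- The choice $g=\operatorname{dist}(\cdot,\mathcal C)$, for nonempty $\mathcal C$, gives the *projection cuts* of [1]. Other norms give other deepest cuts.
- The choice $g=\max_i g_i$ gives Kelley's method [2,3] and the extended cutting-plane method [4].
- A gauge of $\mathcal C$ minus one gives the supporting hyperplane method [5,6], as shown in [7].

### 1.2 Literature review

The methods in [2–6] converge in the limit. Outer approximation [8–10] obtains finite convergence by polishing, under a constraint qualification. Tamm and Kronqvist [11] recently confined the constraint qualification to the optimal integer assignments, where polishing is still performed.

For polyhedra, convergence of deepest cuts was studied by Boyd [12], and within Benders' decomposition by Hosseini and Turner [13]. We do not claim finiteness for polyhedral or pure-integer problems as new. For the proximal point method, a sharp minimum suffices for finite termination [14]. The relation between locally conic sets and polyhedra goes back to Klee [15]. We know of no earlier necessary and sufficient condition for the cuts (1.1).

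Our undecidability proof uses counter machines [16] and the known idea of simulating machines by piecewise linear maps [17]. Computations have also been embedded in the simplex method, giving PSPACE-completeness results [18]. A cutting-plane method poses a different difficulty. Its memory is a shrinking polytope, no cut is ever erased, and every cut must support one fixed convex set.

### 1.3 Contributions of this paper

- We prove that the method stops for all $P$, all $c$ and all tie-breaking rules exactly when $g$ is fiberwise conic. In that case the number of cuts is uniformly bounded over all polytopes in a given bounded set (Section 2).
- We show that failure does not depend on ties when a fiber is compact and nonpolyhedral, or when the constraints are smooth and regular. For smooth fibers, failure occurs for almost every objective if the master returns vertices (Section 3).
- We prove that termination on a single instance is undecidable, even for continuous second-order cone programs. The length of the terminating runs has no computable bound (Section 4).
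- We remove polishing from distributionally robust decomposition with a binary first stage and fiberwise conic scenarios. With a continuous first stage, termination of Benders' method is undecidable (Section 5).

**Notations and definitions.** A *fiber* of a set is its intersection with $\{x:x_Z=z\}$ for some $z\in\mathbb Z^{l_1}$. Norms, distances and projections are Euclidean unless indicated. The directional derivative of $h$ is $h'(x;u)$, and $\mathbf 1$ is the all-ones vector. Vector inequalities and positive parts $(\cdot)^+$ are componentwise.

## 2 A Cutting-Plane Algorithm without Polishing

### 2.1 Algorithm development

**Algorithm 1.** For $k=1,2,\dots$:

1. Minimize $c^\top x$ over the mixed-integer points of $P$ that satisfy all cuts generated so far. If there are none, stop. Otherwise let $x^k$ be an optimal solution.
2. If $g(x^k)\le0$, stop and return $x^k$.
3. Add one cut (1.1).

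With projection cuts, this is Algorithm 1 of [1] without its polishing step.

A *chain* is a sequence of mixed-integer points outside $\mathcal C$, each with a cut (1.1), such that every point satisfies the cuts of all its predecessors. The infeasible iterates of Algorithm 1 form a chain, even if the master problems are not solved to optimality. Subsequences of chains are chains. At points outside $\mathcal C$, the functions $g$ and $h$ generate the same cuts.

### 2.2 Convergence analysis

We begin with two lemmas.

**Lemma 2.1.** *Let $h(\bar x)=0$, and suppose that $h(\bar x+tu)\ne t\,h(\bar x+u)$ for some $t\in(0,1)$. Then $h(\bar x+u)>0$, and every cut generated at $\bar x+u$ holds strictly at $\bar x$.*

*Proof.* Convexity gives $0\le h(\bar x+tu)<t\,h(\bar x+u)$. For $a\in\partial h(\bar x+u)$,

$$
h(\bar x+u)-(1-t)a^\top u\le h(\bar x+tu)<t\,h(\bar x+u).
$$

Hence $h(\bar x+u)-a^\top u<0$. ∎

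**Lemma 2.2.** *Let $h:\mathbb R^d\to[0,\infty)$ be convex and conic at each of its zeros, with all $d$ variables continuous. Then the chains in any compact set have bounded length.*

*Proof.* We use induction on $d$. For $d=0$ a chain has at most one point, since a point violates its own cut.

Let $d\ge1$. By compactness, it suffices to give each point $p$ a neighborhood in which chains have bounded length.

Suppose that $h(p)>0$. Near $p$, the function exceeds $h(p)/2$ and its subgradients are bounded. So a cut generated in a sufficiently small ball around $p$ excludes the whole ball. That ball contains at most one point of a chain.

Suppose that $h(p)=0$. Translate $p$ to the origin and take $\rho$ from Definition 1.1. Consider a chain $(y^k,a^k)$ in the open cube $(-\rho,\rho)^d$. The function $t\mapsto h(ty^k)$ equals $t\,h(y^k)$ near $t=1$, so $(a^k)^\top y^k=h(y^k)$. The cut at $y^k$ is therefore $(a^k)^\top y\le0$, and

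$$
(a^k)^\top y\le h(y)\qquad\text{for all }y.
$$

Equality holds at $\hat y^k=\rho y^k/\|y^k\|_\infty$. Thus $a^k\in\partial h(\hat y^k)$, and it generates the same cut there. Since the cuts are homogeneous, $(\hat y^k,a^k)$ is again a chain.

This chain lies on the $2d$ facets of the cube. The restriction of $h$ to the hyperplane of a facet is convex and conic at its zeros. Subgradients of $h$ restrict to subgradients of that function. By induction, each facet contains a bounded number of points of the chain. ∎

**Theorem 2.1.** *Under Assumption 1.1, the following are equivalent.*

*(a) The function $g$ is fiberwise conic.*

*(b) For every bounded set $B$, there is $K_B<\infty$ such that every chain in $B$ has at most $K_B$ points.*

*(c) Algorithm 1 stops for every polytope $P$, every $c$, and every choice of optimal master solutions and subgradients.*

*If (a) fails, an infinite run exists regardless of how the subgradients are chosen.*

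*Proof.* A bounded set contains finitely many integer assignments. Applying Lemma 2.2 to each shows that (a) implies (b). Taking $B=P$ shows that (b) implies (c).

Suppose that $g$ is not conic at $\bar x$. Take $c=0$ and $P=\bar x+\{u\in\mathcal U:\|u\|_\infty\le1\}$. Assume that the cuts generated so far hold strictly at $\bar x$, which is true at the start. Then all points of $P$ sufficiently close to $\bar x$ are optimal for the master problem. By Lemma 2.1, one of them is outside $\mathcal C$ and generates only cuts that are strict at $\bar x$. Select it and repeat. The run is infinite. ∎

We next make the condition explicit. Being conic at $\bar x$ is equivalent to

$$
h(\bar x+u)=h'(\bar x;u)\qquad\text{for all sufficiently small }u\in\mathcal U.\tag{2.1}
$$

**Corollary 2.1.**

*(i) If $g$ is fiberwise conic, every bounded fiber of $\mathcal C$ is a polytope.*

*(ii) Let $\mathcal T$ be the tangent cone of $\mathcal C$ at $\bar x$. Then $\operatorname{dist}(\cdot,\mathcal C)$ is conic at $\bar x$ if and only if $\bar x+\operatorname{Proj}_{\mathcal T}(u)\in\mathcal C$ for all sufficiently small $u\in\mathcal U$.*

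*(iii) If $l_1=0$ and $\mathcal C$ is nonempty and compact, projection cuts satisfy Theorem 2.1(c) if and only if $\mathcal C$ is a polytope.*

*(iv) If $g$ is semialgebraic, given with rational coefficients, and $\mathcal C$ is bounded, then it is decidable whether Theorem 2.1(c) holds.*

*Proof.* (i) Let $\bar x$ and $\bar x+u$ lie in the fiber, with $0<\|u\|_\infty\le\rho/2$. Then $h(\bar x+2u)=2h(\bar x+u)=0$, so $\bar x+u$ is not an extreme point. Thus the extreme points have no accumulation point, and there are finitely many.

(ii) Here $h'(\bar x;u)=\operatorname{dist}(u,\mathcal T)$ and $\mathcal C\subseteq\bar x+\mathcal T$. Since the projection onto $\mathcal T$ is unique, equality in (2.1) holds exactly when $\bar x+\operatorname{Proj}_{\mathcal T}(u)\in\mathcal C$.

(iii) A polytope coincides with $\bar x+\mathcal T$ near each of its points $\bar x$. Now apply (i) and (ii).

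(iv) By Tarski's decision procedure we can compute a box containing $\mathcal C$. For each integer assignment in that box, Definition 1.1 is a first-order sentence over the reals. ∎

**Example 2.1.** If the components of $\varphi$ are convex, then $g(x)=\|(\varphi(x_Z)+Ax_R)^+\|$ is fiberwise conic. So the class contains functions that are not piecewise affine in the continuous variables.

**Example 2.2.** Let $\mathcal C=\{(x,y):y\ge x^2\}$, with $x$ integer. The function $x^2-y$ is fiberwise conic. The distance function is not: at $\bar x=(1,1)$ and $u=(0,-t)$ with $t>0$,

$$
\bar x+\operatorname{Proj}_{\mathcal T}(u)=(1-2t/5,\;1-4t/5)\notin\mathcal C.
$$

Thus projection cuts can require polishing even when the continuous variables appear linearly.

## 3 Nontermination without Ties

The necessity proof in Theorem 2.1 uses ties in the master problem. In the usual cases they can be avoided.

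**Proposition 3.1.** *Suppose that one of the following holds.*

*(i) Some fiber of $\mathcal C$ is compact and is not a polytope.*

*(ii) The function $g$ is a maximum of finitely many differentiable convex functions and is not fiberwise conic.*

*(iii) The set $\mathcal C$ is defined by finitely many differentiable convex inequalities with a common strictly feasible point, and $g=\operatorname{dist}(\cdot,\mathcal C)$ is not fiberwise conic.*

*Then there are $P$ and $c$ for which every master solution is unique and Algorithm 1 never stops.*

*Proof.* It suffices to find a mixed-integer point $\bar x\in\mathcal C$ and $u\in\mathcal U$ such that $t\mapsto h(\bar x+tu)$ is not linear on any interval $[0,t_0]$ with $t_0>0$. Indeed, take $P=[\bar x,\bar x+u]$ and $c=-u$. By Lemma 2.1, each master problem has a unique solution $\bar x+t_ku$ with $t_k>0$, and this point is outside $\mathcal C$.

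(i) A compact convex set whose planar sections are all polygons is a polytope [15]. So some planar section of the fiber has distinct extreme points $p^k\to\bar x$. We may assume that $p^k\ne\bar x$ and $(p^k-\bar x)/\|p^k-\bar x\|\to u$. Since $h$ is locally Lipschitz, $h'(\bar x;u)=0$.

Suppose that $\bar x+tu\in\mathcal C$ for some $t>0$. Then infinitely many $p^k$ lie strictly on one side of the line $\bar x+\mathbb Ru$. Fix one of them. The triangle that it forms with $\bar x$ and $\bar x+tu$ contains later ones in its interior, a contradiction. Hence $h(\bar x+tu)>0$ for all $t>0$, and $u$ is as required.

(ii) Let $g$ fail to be conic at $\bar x$. Cover $\mathcal U$ by finitely many polyhedral cones on which $h'(\bar x;\cdot)$ is linear. If no suitable $u$ exists, we can scale the generators of these cones so that equality in (2.1) holds at each. By convexity, $h(\bar x+u)\le h'(\bar x;u)$ on the convex hull of the origin and the generators of each cone. The reverse inequality always holds. These convex hulls cover a neighborhood of the origin in $\mathcal U$, a contradiction.

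(iii) The cone $\mathcal T$ is polyhedral, so $\operatorname{Proj}_{\mathcal T}$ is linear on finitely many polyhedral cones covering $\mathcal U$. Repeat the argument of (ii), using Corollary 2.1(ii) and the convexity of $\mathcal C$. ∎

Case (i) applies to the Cobb–Douglas set $\{y\in[0,1]^3:y_3\le0.65\,y_1^{0.45}y_2^{0.55}\}$. The behavior observed in [1] therefore cannot be guaranteed for that class of constraints.

The segment in case (i) is tangent to the fiber, and tangencies can also obstruct methods that polish [11]. The next result involves no tangency and allows arbitrary valid cuts.

**Proposition 3.2.** *Fix $P$ and $\mathcal C$ such that (MICP) is feasible and $l_2\ge2$. Suppose that each nonempty fiber of $P\cap\mathcal C$ is full-dimensional in $\mathbb R^{l_2}$, with a unique outer unit normal at every boundary point.*

*Consider a method that adds finitely many valid linear cuts per iteration, chosen as a function of the past master solutions and independently of $c$. Suppose that each master solution is a vertex of a fiber of the master polytope. Then, unless $c_R$ lies in a certain countable union of rays, no master solution is feasible.*

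*Proof.* After any history there are finitely many possible master solutions, and this finite set does not depend on $c$. So only countably many points occur as master solutions, over all objectives together. If such a point is feasible, it is optimal on its fiber of $P\cap\mathcal C$. Then $-c_R$ belongs to the normal cone there, which is a ray or $\{0\}$. ∎

## 4 Termination on a Single Instance Is Undecidable

When $g$ is not fiberwise conic, Algorithm 1 still stops on some instances. We show that no algorithm can recognize them.

A *two-counter machine* has finitely many states and two counters $n_1,n_2\in\mathbb Z_{\ge0}$. A transition $\alpha=(q,\sigma_1,\sigma_2,d_1,d_2,q')$ is enabled if the state is $q$ and each counter $n_i$ has status $\sigma_i\in\{\mathrm{zero},\mathrm{pos}\}$. It adds $d_i\in\{-1,0,1\}$ to $n_i$ and moves to state $q'$. A zero counter is never decreased. At most one transition is enabled, and the machine halts when none is.

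By Minsky's theorem [16], there is a fixed machine $\mathcal M$ for which halting from the initial state with counters $(N,0)$ is undecidable, given $N$.

The construction stores numbers as upper bounds on two banks of variables. A cut generated from one bank imposes a much smaller bound on a variable of the other bank. The configuration of $\mathcal M$ is carried by small differences between these bounds.

### 4.1 A simulation that tolerates errors

**Lemma 4.1.** *There exist*

- *maps $F^0,F^1:\mathbb R^m\to\mathbb R^m$ whose coordinates are minima of finitely many rational linear forms,*
- *rational linear forms $\nu^0,\nu^1$, and*
- *rational vectors $\hat z(N)\ge0$ with $\|\hat z(N)\|_\infty=\nu^0(\hat z(N))=1$, depending on $N$ only through one coordinate equal to $4^{-N}$,*

*with the following property. Let $z^0$ be a positive multiple of $\hat z(N)$, and let*

$$
z_i^{t+1}=\mu_t\,\theta_{t,i}\,F_i^{\,t\bmod2}(z^t),\qquad \mu_t,\theta_{t,i}>0,\qquad\sum_{t\ge0}\max_i|\ln\theta_{t,i}|\le\frac1{100}.\tag{4.1}
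$$

*Put $\nu_t=\nu^{t\bmod2}(z^t)$ and $t^*=\inf\{t:z^t=0\}$. Then $t^*<\infty$ if and only if $\mathcal M$ halts on $N$. Moreover, $\nu_{t+1}\ge\mu_t\nu_t/2$ whenever $t+1<t^*$.*

*Proof.* Add a dummy transition that leads to the initial state and is never enabled. At even times, the vector has one triple $(\nu_\alpha,p_{1\alpha},p_{2\alpha})$ per transition. In $\hat z(N)$, the dummy triple is $(1,4^{-N},1)$ and the others vanish.

The map $F^0$ outputs

$$
\nu=\sum_\alpha\nu_\alpha,\qquad p_i=\sum_\alpha p_{i\alpha},\qquad\chi_q=\sum_{\alpha\text{ leading to }q}\nu_\alpha,
$$

$$
\tau_{i,\mathrm{zero}}=\min\{0,\nu-2p_i\},\qquad\tau_{i,\mathrm{pos}}=\min\{0,4p_i-2\nu\}.
$$

For $\alpha=(q,\sigma_1,\sigma_2,d_1,d_2,q')$, put $\Gamma_\alpha=\min\{2\chi_q,-2\tau_{1,\sigma_1},-2\tau_{2,\sigma_2}\}$. The map $F^1$ outputs

$$
\nu_\alpha=\min\{\nu,\Gamma_\alpha\},\qquad p_{i\alpha}=\min\{4^{-d_i}p_i,\Gamma_\alpha\},
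$$

and zero for the dummy triple. Pad both maps with zero coordinates to a common dimension $m$. Let $\nu^0$ be the sum $\sum_\alpha\nu_\alpha$, and let $\nu^1$ be the coordinate $\nu$.

We prove the following by induction on $k$. If the machine makes at least $k$ steps, then $z^{2k}$ has exactly one nonzero triple. This triple is positive, its transition leads to the current state, and

$$
\big|\ln(4^{n_i}p_i/\nu)\big|\le2\sum_{s<2k}\max_j|\ln\theta_{s,j}|\le0.02 .
$$

This holds for $k=0$. Suppose it holds for $k$.

- If $n_i=0$, then $p_i\ge0.98\nu$. So $F^0$ gives $\tau_{i,\mathrm{zero}}\le-0.96\nu$ and $\tau_{i,\mathrm{pos}}=0$.
- If $n_i\ge1$, then $p_i\le0.26\nu$. So $F^0$ gives $\tau_{i,\mathrm{zero}}=0$ and $\tau_{i,\mathrm{pos}}\le-0.96\nu$.

Also, $\chi_q=\nu$ for the current state and $\chi_q=0$ for the others.

The factors in (4.1) preserve zeros and change ratios by a factor of at most $e^{0.02}$. At time $2k+1$ we therefore have $\Gamma_\alpha\ge1.8\nu$ if $\alpha$ is enabled, and $\Gamma_\alpha=0$ otherwise. For an enabled transition, $n_i+d_i\ge0$, and so $4^{-d_i}p_i\le e^{0.02}\nu$. Thus $F^1$ returns $(\nu,4^{-d_1}p_1,4^{-d_2}p_2)$ in that triple and zero elsewhere. This proves the induction step.

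If no transition is enabled, then $z^{2k+2}=0$, and the sequence stays zero. Before that time, each step multiplies $\nu_t$ by $\mu_t$ and by one factor $\theta_{t,i}\ge1/2$. ∎

### 4.2 The convex program

Fix a rational $\kappa\in(0,1)$ such that $|\kappa f(z)|\le\|z\|_\infty/8$ for $f=\nu^0,\nu^1$ and for every linear form $f$ occurring in $F^0$ or $F^1$. For $y=(y_0,\dots,y_m)$, define

$$
z(y)=(y_i-y_0)_{i=1}^m,\qquad\mathcal K=\{y:\|z(y)\|_\infty\le y_0/2\}.
$$

There are two banks of variables, $v^0,v^1\in\mathbb R^{m+1}$. Each bank $b$ has a set of *gates*. A gate $j$ has its own variables $y^j\in\mathbb R^{m+1}$, a linear form $a_j$, a target variable $v_{(j)}$, and a weight $\gamma_j$.

- For each $i\in\{0,\dots,m\}$ and each form $f$ in the minimum defining $F^b_i$, there is an *ordinary gate* with $a_j(y)=y_0+\kappa f(z(y))$ and target $v_i^{1-b}$. Here $F_0^b=0$. The ordinary gates of a bank have the distinct weights $6,6^2,6^3,\dots$.
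- There is one *stop gate*, with $a_j(y)=\kappa\nu^b(z(y))$, target $v_0^b$ and weight $1$.

On $\mathcal K$ we have $|a_j(y)|\le2y_0$. Let $J$ be the set of all gates, and put

$$
\Lambda=2(m+1)|J|,\qquad\epsilon=\frac1{100\Lambda\max_j\gamma_j},\qquad M=\frac{3\Lambda}{\epsilon},\qquad R_0=\frac{\kappa\epsilon^2}{200}.
$$

Let $r^0=R_0\big(1,\ \mathbf 1+\hat z(N)/100\big)$. The program is

$$
\begin{aligned}
\min\quad&Mw+\tfrac12\mathbf 1^\top(v^0+v^1)-\sum_{j\in J}\mathbf 1^\top y^j\\
\text{s.t.}\quad&v^0\le r^0,\quad v^1\le\epsilon R_0\mathbf 1,\quad0\le w\le1,\\
&y^j\in\mathcal K,\quad y^j\le v^b&&\text{for each gate }j\text{ of bank }b,\\
&(\xi_j,\xi_j',s_j)=\gamma_j\big(a_j(y^j),\ 1,\ 1-y_0^j-\epsilon v_{(j)}\big)&&\text{for }j\in J,\\
&G_j:=\sqrt{\xi_j^2+\xi_j'^2}-s_j-w\le0&&\text{for }j\in J.
\end{aligned}\tag{4.2}
$$

The linear constraints define a polytope $P_N$, and the last line defines $\mathcal C$. On $P_N$ we have $G_j=Q_j-w$, where

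$$
Q_j=\gamma_j\Big(\sqrt{1+a_j(y^j)^2}-1+y_0^j+\epsilon v_{(j)}\Big).\tag{4.3}
$$

Put $\psi(a)=1-(1+a^2)^{-1/2}$. The linearization of $G_j$ at a point with $a_j(y^j)=a$ reads, on $P_N$,

$$
L_{j,a}(y^j)+\epsilon v_{(j)}\le\psi(a)+\frac w{\gamma_j},\qquad L_{j,a}(y)=y_0+\frac{a}{\sqrt{1+a^2}}\,a_j(y).\tag{4.4}
$$

We call this the cut of gate $j$ with parameter $a$. For $0\le a\le1/10$ and $y\in\mathcal K$,

$$
\frac{y_0}2\le L_{j,a}(y)\le2y_0,\qquad\frac{a^2}3\le\psi(a)\le\frac{a^2}2,\qquad0.98a\le\psi'(a)\le a.\tag{4.5}
$$

In addition, $0\le(\ln\psi')'(a)\le1/a$ for $0<a\le1/10$.

The bounds produced by the algorithm will turn out to be the vectors $r^t$ defined by

$$
R_t=r_0^t,\qquad z^t=z(r^t),\qquad r_i^{t+1}=\frac1\epsilon\,\psi\big(R_t+\kappa F_i^{\,t\bmod2}(z^t)\big),\quad i=0,\dots,m.\tag{4.6}
$$

**Lemma 4.2.** *For all $t$ we have $r^t\in\mathcal K$ and $0<R_{t+1}\le\epsilon R_t/2$. The sequence $z^t$ satisfies (4.1), and*

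$$
\psi(\kappa\nu_t)\ge3R_{t+2}\qquad\text{for }t<t^*.\tag{4.7}
$$

*Proof.* By (4.5) and induction,

$$
R_{t+1}/R_t\le R_0/(2\epsilon)\le\min\{\kappa,\epsilon\}/2.
$$

Let $\delta_t=\|z^t\|_\infty/R_t$, so that $\delta_0=1/100$. Assume that $\delta_t\le1$. The mean value theorem gives

$$
z_i^{t+1}=\frac{\kappa\,\psi'(\zeta_i)}\epsilon F_i^{\,t\bmod2}(z^t),\qquad|\zeta_i-R_t|\le\frac{\delta_tR_t}8.
$$

Hence

$$
\delta_{t+1}\le\frac{(9R_t/8)(\delta_tR_t/8)}{R_t^2/3}\le\frac{\delta_t}2.
$$

In particular, $r^t\in\mathcal K$ for all $t$. Take $\mu_t=\kappa\psi'(R_t)/\epsilon$ and $\theta_{t,i}=\psi'(\zeta_i)/\psi'(R_t)$. Then $|\ln\theta_{t,i}|\le|\ln(\zeta_i/R_t)|\le\delta_t/7$, and (4.1) follows.

For $t+1<t^*$, Lemma 4.1 and (4.5) give

$$
\frac{\nu_{t+1}}{R_{t+1}}\ge\frac{\kappa\,\psi'(R_t)\,\nu_t}{2\psi(R_t)}\ge\frac\kappa2\,\frac{\nu_t}{R_t}.
$$

Thus $\nu_t/R_t^2$ is nondecreasing for $t<t^*$, and $\nu_t\ge R_t^2/(100R_0)$. Therefore

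$$
\psi(\kappa\nu_t)\ge\frac{\kappa^2R_t^4}{3\cdot10^4R_0^2}=\frac{4R_t^4}{3\epsilon^4}.
$$

Since $R_{t+2}\le R_t^4/(8\epsilon^3)$, this proves (4.7). ∎

### 4.3 Analysis of the run

To *shrink a gate by* $s\ge0$ means to multiply its vector $y$ by $1-s/y_0$ if $y_0>s$, and to set it to zero otherwise. The vector stays in $\mathcal K$. Either it becomes zero, or every coordinate and every $L_{j,a}(y)$ with $a\in[0,1/10]$ decreases by at least $s/2$. Shrinking any set of gates by $s$ increases the objective by at most $\Lambda s$. The variables $\xi_j,\xi'_j,s_j$ are always updated through their defining equations.

**Lemma 4.3.** *Consider a master problem for (4.2) whose cuts have the form (4.4) with parameters in $[0,1/10]$. In every optimal solution, $w=0$ and $v^b$ is the componentwise maximum of the vectors $y^j$ of bank $b$.*

*Proof.* Suppose that $w>0$. Shrink every gate by $2w/\epsilon$, replace each $v^b$ by $(v^b-(w/\epsilon)\mathbf 1)^+$, and set $w$ to zero. The new point lies in $P_N$. In each cut, either one of the two terms on the left decreases by at least the old value of $w$, or both become zero. So the cuts remain satisfied. The objective changes by at most $2\Lambda w/\epsilon-Mw<0$, a contradiction.

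The second statement holds because lowering $v^b$ improves the objective and preserves all cuts. ∎

**Lemma 4.4.** *Let $x\in P_N$ satisfy $0<G_j(x)\le\gamma_j$, and $G_i(x)\le G_j(x)/3$ for all $i\ne j$. Then both $g=\max_iG_i$ and $g=\operatorname{dist}(\cdot,\mathcal C)$ generate the linearization of $G_j$ at $x$.*

*Proof.* The claim is immediate for the maximum. For the distance, note that $\|\nabla G_j(x)\|^2=3$, and let

$$
\tilde x=x-\tfrac13G_j(x)\nabla G_j(x).
$$

This step shortens $(\xi_j,\xi'_j)$ by $G_j(x)/3$, which is less than its length because $\xi_j'=\gamma_j$. It raises $s_j$ and $w$ by the same amount. Hence $G_j(\tilde x)=0$ and $\nabla G_j(\tilde x)=\nabla G_j(x)$, so $\tilde x$ is the projection of $x$ onto $\{G_j\le0\}$.

Every other $G_i$ decreases by $G_j(x)/3$ through $w$, so $\tilde x\in\mathcal C$. Thus $\tilde x$ is the projection onto $\mathcal C$, and the two cuts coincide. ∎

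**Lemma 4.5.** *For either choice of $g$ in Lemma 4.4, every run of Algorithm 1 on (4.2) passes through periods $t=0,1,\dots,t^*+1$, or through all $t\ge0$ if $t^*=\infty$. In period $t$, each gate $j$ of bank $t\bmod2$ generates one cut, with parameter $a_j(r^t)$. The gates do so in order of decreasing weight.*

*Proof.* We use induction on the number of cuts. Suppose that the run has followed this description so far and is in period $t$. Put $b=t\bmod2$ and $R=R_t$. Let $\Pi$ be the set of gates of bank $b$ that have not yet generated their cut in this period. It contains the stop gate, which has the smallest weight.

The parameters used in period $s$ lie in $[\kappa\nu_s,2R_s]\subseteq[0,1/10]$. So Lemma 4.3 applies. Since $t-2<t^*$, inequality (4.7) also gives

$$
\psi(a)\ge3R\qquad\text{for every cut from a period }s\le t-2.\tag{4.8}
$$

Take any optimal master solution. It has $w=0$.

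*Step 1: upper bounds.* We have $v^b\le r^t$. For $t=0$ this is a constraint of $P_N$. For $t\ge1$ it follows from the ordinary cuts of period $t-1$ and from (4.6), since $\psi$ is increasing.

A gate that generated a cut in period $s\in\{t-1,t\}$ satisfies

$$
y_0^j\le2\psi(a)\le4R_s^2\le12\epsilon R_{s+1}\le12\epsilon R.
$$

For $t=0$, the gates of bank 1 satisfy $y_0^j\le\epsilon R$. Hence $y_0^j\le12\epsilon R$ for all $j\notin\Pi$. By Lemma 4.3, $v^{1-b}\le18\epsilon R\mathbf 1$. In particular, every target variable is at most $2R$.

*Step 2: $y^j=r^t$ for all $j\in\Pi$.* Let

$$
D=\sum_{j\in\Pi}\mathbf 1^\top(r^t-y^j).
$$

Then $D\ge\mathbf 1^\top(r^t-v^b)\ge0$. Set $v^b=r^t$, set $y^j=r^t$ for $j\in\Pi$, and shrink every gate of bank $1-b$ by $2\epsilon D$.

The new point lies in $P_N$, because $r^t\in\mathcal K$, and $r^t\le\epsilon R_0\mathbf 1\le r^0$ for $t\ge1$. We check the cuts.

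- For a cut from a period $s\le t-2$, the left side is at most $2R+2\epsilon R\le3R$. The cut holds by (4.8).
- For an ordinary cut from period $t-1$, the term $\epsilon v_{(j)}$ increases by at most $\epsilon D$. The term $L_{j,a}(y^j)$ decreases by at least $\epsilon D$ or becomes zero. In the latter case the cut holds by (4.6).
- For the stop cut from period $t-1$, the target is unchanged and the other term does not increase.
- The cuts already made in period $t$ are ordinary, and their variables are unchanged.

The objective changes by at most $-D+D/2+2\epsilon\Lambda D\le-D/4$. Optimality forces $D=0$.

*Step 3: the next cut.* For $j\in\Pi$, formula (4.3) gives

$$
\gamma_jR\le Q_j\le\gamma_j(2R^2+R+2\epsilon R)\le2\gamma_jR.
$$

For $j\notin\Pi$, it gives

$$
Q_j\le\gamma_j(2y_0^j+2\epsilon R)\le26\gamma_j\epsilon R\le R/3.
$$

The weights in $\Pi$ differ by factors of at least $6$. So Lemma 4.4 applies to the heaviest gate $j$ in $\Pi$. The master solution is infeasible, and by Step 2 the next cut has parameter $a_j(r^t)$. ∎

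**Theorem 4.1.** *There are a rational objective $c$, a set $\mathcal C$ defined by finitely many three-dimensional second-order cone constraints $G_j\le0$, and a computable sequence of rational polytopes $P_N$ that differ only in the upper bound of one variable, with the following properties.*

*(i) Each program $\min\{c^\top x:x\in P_N\cap\mathcal C\}$ has no integer variables, has a unique optimal solution, and has a point of $P_N$ with all $G_j<0$.*

*(ii) Under Assumption 1.1, Algorithm 1 stops on this program if and only if $\mathcal M$ halts on $N$. This holds for $g=\max_jG_j$ and for $g=\operatorname{dist}(\cdot,\mathcal C)$, under every tie-breaking rule.*

*Consequently, termination is undecidable, and no computable function of $N$ bounds the length of the terminating runs.*

*Proof.* Use program (4.2).

(i) The point with $y=0$, $v=0$ and $w=1$ has $G_j=-1$ for all $j$. Now impose only the valid cuts (4.4) with parameter $0$. By Lemma 4.3, the unique optimal solution of this relaxation is $(y,v,w)=0$. This point is feasible, so it is the unique optimal solution of (4.2).

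(ii) If $\mathcal M$ does not halt, then $t^*=\infty$ by Lemmas 4.1 and 4.2. By Lemma 4.5, every run is infinite.

If $\mathcal M$ halts, then $z^{t^*}=z^{t^*+1}=0$. The stop cuts of these two periods have parameter $0$. Together with $w=0$, they force $v_0^0=v_0^1=0$, and hence $y^j=0$ for all $j$. The next master solution is $(y,v,w)=0$, and the algorithm stops.

A computable bound on the length of the terminating runs would bound $t^*$, and would therefore decide halting. ∎

**Remark 4.1.** The set $\mathcal C$ is bounded in [1]. We may intersect our set with a box containing every $P_N$ and its projection onto $\mathcal C$. This changes none of the projection cuts.

## 5 Two-Stage Distributionally Robust Programs

Consider the problem

$$
\min_{x\in X}\;c^\top x+\max_{p\in\mathcal P}\sum_{\omega\in\Omega}p^\omega\mathcal Q^\omega(x),\tag{5.1}
$$

where $\Omega$ is finite, $\mathcal P$ is a nonempty compact set of distributions, and

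$$
\mathcal Q^\omega(x)=\min\big\{(c^\omega)^\top y:\ T^\omega x+W^\omega y=q^\omega,\ g^\omega(x,y)\le0,\ y\in Y^\omega\text{ mixed-integer}\big\}.
$$

Each $Y^\omega$ is a polytope and each $g^\omega$ is convex. A first-stage decision must be feasible for all scenarios.

First let $X\subseteq\{0,1\}^{l_1}$. Following [1], we solve a Benders master problem to obtain $\hat x$. We then solve each scenario at $x=\hat x$ by Algorithm 1, generating cuts in the $(x,y)$-space and keeping them between calls.

If some scenario is infeasible, we exclude $\hat x$. Otherwise each final scenario relaxation is a mixed-integer linear program. We take an affine minorant of its value function on the binary points that is exact at $\hat x$, as provided by [1] or [19]. These minorants are aggregated with a worst-case distribution at $\hat x$ and added to the master problem.

**Theorem 5.1.** *Let Assumption 1.1 hold, let $X$ be binary, and let each $g^\omega$ be fiberwise conic, with $x$ counted among the integer variables. Then this method solves (5.1) or detects infeasibility in finitely many steps, without polishing. The total number of cuts (1.1) in scenario $\omega$ is bounded by a constant depending only on $g^\omega$ and $Y^\omega$.*

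*Proof.* The points cut off in scenario $\omega$, over all calls, form one chain in $[0,1]^{l_1}\times Y^\omega$. Theorem 2.1(b) bounds its length. So each call ends by proving infeasibility or with a relaxation whose value at $\hat x$ is $\mathcal Q^\omega(\hat x)$.

The cuts are valid for every $x$. Hence the aggregated cut underestimates the worst-case expectation on $X$ and is exact at $\hat x$. If a master solution repeats, the lower and upper bounds coincide. Since $X$ is finite, the method stops. ∎

For a continuous first stage, even exact scenario solutions do not suffice. By *Benders' method* we now mean the following. The master problem minimizes $c^\top x+\eta$ over $x\in X$ and $\eta\ge0$, for nonnegative recourse functions. Each iteration solves all scenarios exactly and adds the aggregate of their tangent cuts under a worst-case distribution. The method stops when its lower and upper bounds agree.

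**Theorem 5.2.** *Under Assumption 1.1, termination of Benders' method is undecidable for problems (5.1) in which $X$ is a polytope, each recourse function is the value of a continuous program with one second-order cone constraint, and $\mathcal P$ contains all distributions on $\Omega$. The dimensions and the number of scenarios can be fixed.*

*Proof.* Take $(y,v)$ in (4.2) as the first-stage variables, with their linear constraints and costs. Use one scenario for each gate, with recourse function

$$
MQ_j=\min\Big\{Mw_j:\sqrt{\xi_j^2+\xi_j'^2}\le s_j+w_j\Big\}\ge0.
$$

Redundant bounds on $w_j$ may be added. Under the substitution $\eta=Mw$, the master problems are those of Section 4 without the bound $w\le1$, which the analysis does not use.

By Step 3 of Lemma 4.5, the worst-case distribution is the point mass on the heaviest gate in $\Pi$. So the cuts are the same as in Section 4. During every period the origin is feasible for the master problem, but by Step 2 it is not optimal. The lower bound is therefore strictly below the optimal value $0$. The two bounds meet exactly when the run in Theorem 4.1 stops. ∎

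## 6 Concluding Remarks

We have determined the convex functions for which finite convergence needs no polishing step, over all linear data and all tie-breaking rules. The condition depends on the function used to generate cuts as well as on the feasible set. There can be no computable counterpart of this criterion for individual instances, even for second-order cone programs. These results concern exact termination. The numbers in Section 4 decay doubly exponentially, so any fixed positive tolerance would end those runs early.

Two questions remain. The construction uses many cones and one cut per iteration, and we do not know whether termination is undecidable for a single cone or when every violated constraint is cut at once. We also have no characterization under a fixed tie-breaking rule in the cases not covered by Proposition 3.1.
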